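# A Short Convergence Proof for Maximum Causal Entropy IRL in Finite Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of the source slides says that gradient descent on the dual of the average-reward maximum causal entropy problem converges geometrically, and that its limit gives the optimal policy. It assumes a span condition and, implicitly, that the dual has a minimizer. This note gives a short proof under the second assumption alone, with a larger range of step sizes. The limit is the minimizer nearest to the starting point, and curvature is measured on the span of the constraint residuals. The span condition is shown never to hold. A separate argument proves strong duality and convergence of the policies, without a rate, even when the dual has no minimizer.

## 1. Mean-Field Game

Let $\mathcal X$ and $\mathcal A$ be finite sets of states and actions. Fix a population distribution $\mu$. An agent using a stationary policy $\pi$ draws $a_t\sim\pi(\cdot\mid x_t)$, earns $r(x_t,a_t,\mu)$, and moves to $x_{t+1}\sim p(\cdot\mid x_t,a_t,\mu)$.

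**Definition.** The pair $(\pi,\mu)$ is a *mean-field equilibrium* (MFE) if $\mu$ is invariant for this chain and $\pi$ maximizes the long-run average reward from $x_0\sim\mu$.

## 2. Inverse RL and Maximum Causal Entropy

The reward is an unknown linear function of known features $f(x,a,\mu)\in\mathbb R^k$. An expert uses a policy $\pi_E$ with invariant distribution $\mu_E$. The data are $\mu_E$ and the expert's long-run feature average $\bar f$.

From now on the mean-field argument is $\mu_E$ and is suppressed, and $x_0\sim\mu_E$. The problem is¹

$$
(\mathrm{OPT})_1\qquad
\begin{aligned}
\text{maximize}\quad &H(\pi)=\lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb E^\pi[-\log\pi(a_t\mid x_t)]\\
\text{subject to}\quad &\mu_E\text{ is invariant under }\pi,\qquad
\lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb E^\pi f(x_t,a_t)=\bar f .
\end{aligned}
$$

The policy $\pi_E$ is feasible, and the convergence proofs use nothing else about it. Every feasible policy earns the expert's average reward. So if $(\pi_E,\mu_E)$ is an MFE, then so is $(\pi,\mu_E)$ for every feasible $\pi$.

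As in the source, take $\mu_E>0$, and write $Z=\mathcal X\times\mathcal A$. If $\mu_E$ has zeros, the same proofs work with $Z=\operatorname{supp}\mu_E\times\mathcal A$ and policies restricted to the support.

> ¹ "The source" means the slides on this problem. The problem is also treated in Ş. K. Alkır, N. Saldı, B. Anahtarcı and C. D. Karıksız, *Maximum Entropy Inverse Reinforcement Learning for Mean-Field Games with Average Reward*, arXiv:2606.16759. The discounted version is in B. Anahtarci, C. D. Kariksiz and N. Saldi, *Maximum Causal Entropy IRL in Mean-Field Games and GNEP Framework for Forward RL*, JMLR 26(121), 2025. The reformulation, the dual objective and the algorithm below come from this line of work.

## 3. Convex Reformulation

Collect the residuals of all the constraints in one vector:

$$
\phi(x,a)=\big(f(x,a)-\bar f,\ \ p(\cdot\mid x,a)-\mu_E,\ \ e_x-\mu_E\big)\in\mathbb R^m,\qquad m=k+2|\mathcal X|,
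$$

where $e_x$ is the unit vector at $x$. With $0\log0=0$, consider

$$
(\mathrm{OPT})_2\qquad
\text{maximize}\quad J(\nu)=-\sum_{x,a}\nu(x,a)\log\frac{\nu(x,a)}{\mu_E(x)}
\quad\text{over }\nu\in\mathcal P(Z)\text{ with }\mathbb E_\nu\phi=0 .
$$

**Lemma 1 (Equivalence).** The formula $\nu(x,a)=\mu_E(x)\pi(a\mid x)$ is a bijection between the feasible sets of the two problems, and $H(\pi)=J(\nu)$.

*Proof.* The third block of $\mathbb E_\nu\phi$ vanishes exactly when $\nu$ has this form, and $\pi$ is then unique. The second block then vanishes exactly when $\mu_E$ is invariant under $\pi$. In that case $(x_t,a_t)\sim\nu$ for every $t$, so the time averages in $(\mathrm{OPT})_1$ are expectations under $\nu$. Thus $H(\pi)=J(\nu)$, and the first block is the feature constraint. ∎

In particular, the expert's measure $\nu_E$ satisfies $\mathbb E_{\nu_E}\phi=0$.

## 4. Dual Objective

**Definition.** For $w=(\alpha,\beta,\theta)\in\mathbb R^m$, put

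$$
h(w)=\log\sum_{x,a}\mu_E(x)\,e^{\langle w,\phi(x,a)\rangle},
\qquad
\nu_w(x,a)=\mu_E(x)\,e^{\langle w,\phi(x,a)\rangle-h(w)} .
\tag{1}
$$

These are the source's dual objective and Boltzmann distribution. Its linear terms $-\langle\alpha,\bar f\rangle-\langle\theta,\mu_E\rangle$ have been moved inside the logarithm.

Let $\mathrm{KL}(\nu\|\nu')=\sum\nu\log(\nu/\nu')$, which is nonnegative and vanishes only when $\nu=\nu'$. Substituting (1) gives, for all $w$ and all $\nu\in\mathcal P(Z)$,

$$
h(w)-J(\nu)=\mathrm{KL}(\nu\|\nu_w)+\langle w,\mathbb E_\nu\phi\rangle .
\tag{2}
$$

Let $V=\operatorname{span}\{\phi(z):z\in Z\}$. By (1), adding a vector of $V^\perp$ to $w$ changes neither $h(w)$ nor $\nu_w$, and²

$$
\nabla h(w)=\mathbb E_{\nu_w}\phi\in V .
\tag{3}
$$

> ² Identities (2) and (3), and the removal of redundant parameters, are classical for exponential families. See I. Csiszár, *I-divergence geometry of probability distributions and minimization problems*, Ann. Probab. 3, 1975, and O. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory*, Wiley, 1978.

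## 5. Smoothness and Convexity

Unmarked norms are Euclidean. For a nonempty compact set $D\subset\mathbb R^m$, define

$$
L_0=1+\max_{z\in Z}\|f(z)\|^2,
\qquad
\rho(D)=\min_{w\in D,\ v\in V,\ \|v\|=1}\langle v,\nabla^2h(w)v\rangle .
$$

In the trivial case $V=\{0\}$, set $\rho(D)=L_0$.

**Lemma 2 (Variance).** For all $w,w'$ and every such $D$,

$$
0\preceq\nabla^2h(w)\preceq L_0I,\qquad
\|\nu_w-\nu_{w'}\|_1\le\sqrt{L_0}\,\|w-w'\|,\qquad
\rho(D)>0 .
$$

*Proof.* Fix a unit vector $v$ and let $u=\langle v,\phi\rangle$. By (1) and (3), $\partial_v\nu_w=(u-\mathbb E_{\nu_w}u)\,\nu_w$. Hence

$$
\langle v,\nabla^2h(w)v\rangle=\operatorname{Var}_{\nu_w}u,
\qquad
\|\partial_v\nu_w\|_1\le\sqrt{\operatorname{Var}_{\nu_w}u},
$$

the second by Cauchy–Schwarz.

Two probability vectors are at squared distance at most $2$, so

$$\|\phi(z)-\phi(z')\|^2\le4\max\|f\|^2+2+2=4L_0 .$$

Thus $u$ stays within $\sqrt{L_0}$ of the midpoint of its range, and its variance is at most $L_0$. This gives the first claim, and integration along a segment gives the second.

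If the variance is zero, then $u$ is constant, because $\nu_w>0$. The constant is $\mathbb E_{\nu_E}u=0$, so $v\in V^\perp$. Therefore $\rho(D)$ is the minimum of a positive continuous function on a compact set. ∎

## 6. Gradient Descent

The algorithm starts at any $w_0\in\mathbb R^m$ and iterates

$$
w_{n+1}=w_n-\delta\nabla h(w_n).
$$

By (3), the iterates stay in $w_0+V$. If $h$ has a minimizer, a shift along $V^\perp$ produces one in $w_0+V$.

**Theorem 1 (Main theorem).** Suppose that $h$ has a minimizer, and let $w_*$ be one in $w_0+V$. Let $0<\delta\le1/L_0$ and

$$D=\{w:\|w-w_*\|\le\|w_0-w_*\|\}.$$

Then $0\le1-\delta\rho(D)<1$, and for every $n\ge0$,

$$
\|w_n-w_*\|\le(1-\delta\rho(D))^n\,\|w_0-w_*\|,
\tag{4}
$$

$$
\|\nu_{w_n}-\nu_{w_*}\|_1\le\sqrt{L_0}\,(1-\delta\rho(D))^n\,\|w_0-w_*\| .
\tag{5}
$$

The unique solution of $(\mathrm{OPT})_2$ is $\nu_{w_*}$. The unique solution of $(\mathrm{OPT})_1$ is $\pi_*(a\mid x)=\nu_{w_*}(x,a)/\mu_E(x)$. Both problems have value $h(w_*)$.

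*Proof.* Since $\nabla h(w_*)=0$, the measure $\nu_{w_*}$ is feasible by (3). For every feasible $\nu$, (2) reads

$$J(\nu)=h(w_*)-\mathrm{KL}(\nu\|\nu_{w_*}).$$

Together with Lemma 1, this proves the optimality statements.

For the rate,³ suppose that $w_n\in D$, as is true for $n=0$. The fundamental theorem of calculus gives

$$
w_{n+1}-w_*=(I-\delta S)(w_n-w_*),
\qquad
S=\int_0^1\nabla^2h\big(w_*+t(w_n-w_*)\big)\,dt .
$$

The matrix $S$ is symmetric and maps into $V$, by (3). The segment lies in $D$, so by Lemma 2 the eigenvalues of $S$ on $V$ lie in $[\rho(D),L_0]\subset(0,1/\delta]$. Since $w_n-w_*\in V$,

$$\|w_{n+1}-w_*\|\le(1-\delta\rho(D))\,\|w_n-w_*\| .$$

Thus $w_{n+1}\in D$, and induction gives (4). Lemma 2 turns (4) into (5). ∎

This completes the proof of the main theorem. It does not depend on the remaining sections.

> ³ Contraction by an averaged Hessian is a classical device. See B. T. Polyak, *Introduction to Optimization*, Optimization Software, 1987, Chapter 1. The bound on a variance by the range, used in Lemma 2, is Popoviciu's inequality.

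## 7. Is This the Full Theorem?

**The constants are no worse.** The source uses

$$M=\max\Big\{1,\ \max_z\|f(z)\|,\ \max_z\|p(\cdot\mid z)-\mu_E\|\Big\},\qquad L=2M^2\sqrt{|\mathcal X||\mathcal A|},$$

and step sizes up to $1/L$. Since $L_0\le2M^2\le L$, Theorem 1 covers all of them. The source's version of (5) has the factor $2M\sqrt{|\mathcal X||\mathcal A|}$, which exceeds $\sqrt{L_0}$. The $\ell^1$ norm in (5) also dominates the Euclidean norm.

**The span condition has to be dropped.** The source assumes that the vectors $(f(x,a),p(\cdot\mid x,a),e_x)$ span $\mathbb R^m$. They never do, because each is orthogonal to $(0,\mathbf 1,-\mathbf 1)$. Read literally, its theorem is therefore vacuous.

The source uses this condition only to assert that $\nabla^2h$ is nonsingular, which means $V=\mathbb R^m$. In that case the choice of $w_*$ would be no restriction, and $\rho(D)$ would be exactly the source's least Hessian eigenvalue on $D$. Theorem 1 proves the same conclusion whatever $V$ is.

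**The two appearances of $V$ are forced.** First, $V^\perp$ contains $(0,\mathbf 1,0)$ and $(0,0,\mathbf 1)$. So the least eigenvalue of the full Hessian is always $0$ and gives no rate.

Second, (4) shows that $w_*$ is the only minimizer in $w_0+V$. The minimizers are thus the points $w_*+y$ with $y\in V^\perp$, and $w_*$ is the one nearest to $w_0$. Moreover,

$$\|w_n-(w_*+y)\|^2=\|w_n-w_*\|^2+\|y\|^2 .$$

The distance to each minimizer is therefore nonincreasing, but it tends to zero only for $y=0$. Estimate (5) does hold with any minimizer in place of $w_*$. Indeed, the ball belonging to $w_*+y$ contains $D+y$, so its radius is no smaller and its $\rho$ is no larger.

## 8. What If $h$ Has No Minimizer?

The source obtains the absence of a duality gap from Sion's minimax theorem. This also follows from (2), by running the algorithm.⁴

**Theorem 2 (Duality without attainment).** Let $0<\delta\le1/L_0$, and let $w_0$ be arbitrary. Whether or not $h$ has a minimizer, $(\mathrm{OPT})_2$ has a unique solution $\nu^\circ$, its value is $\inf h$, and $\nu_{w_n}\to\nu^\circ$. The policies $\nu_{w_n}(x,a)/\sum_b\nu_{w_n}(x,b)$ converge to the solution of $(\mathrm{OPT})_1$.

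*Proof.* Put $g_n=\nabla h(w_n)$. Taylor's formula and Lemma 2 give

$$h(w_{n+1})\le h(w_n)-\tfrac\delta2\|g_n\|^2 .$$

By (2), $h\ge J(\nu)$ for every feasible $\nu$, including $\nu_E$. So $h(w_n)$ decreases to a finite limit $\ell$, and $g_n\to0$. Next,

$$\|w_{n+1}\|^2-\|w_n\|^2=-2\delta\langle w_n,g_n\rangle+\delta^2\|g_n\|^2 .$$

Hence $\liminf\langle w_n,g_n\rangle\le0$, since otherwise $\|w_n\|^2$ would become negative.

By (2) and (3), $J(\nu_{w_n})=h(w_n)-\langle w_n,g_n\rangle$. As $J$ is continuous on the compact set $\mathcal P(Z)$, some limit point $\nu^\circ$ of $(\nu_{w_n})$ has $J(\nu^\circ)\ge\ell$. It is feasible because $g_n\to0$. Every feasible $\nu$ has $J(\nu)\le\inf h\le\ell$, so $\nu^\circ$ is optimal with value $\ell=\inf h$.

For any optimal $\nu$, (2) gives $\mathrm{KL}(\nu\|\nu_{w_n})=h(w_n)-\ell\to0$. Pinsker's inequality, $\|\nu-\nu'\|_1^2\le2\,\mathrm{KL}(\nu\|\nu')$, then gives $\nu_{w_n}\to\nu$. This proves both convergence and uniqueness. The statement about policies follows from Lemma 1 and $\mu_E>0$. ∎

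The next result shows that the remaining hypothesis of Theorem 1 cannot be removed.

**Proposition 3 (Attainment).** In the setting of Theorem 2, the following are equivalent:

- (a) $h$ has a minimizer.
- (b) Some feasible policy has $\pi(a\mid x)>0$ for all $(x,a)\in Z$.
- (c) $\nu_{w_n}\to\nu^\circ$ at a geometric rate.

*Proof.* Theorem 1 shows that (a) implies (b) and (c). For the converses it suffices to show that $(w_n)$ is bounded. A limit point then has zero gradient, and so minimizes the convex function $h$.

Under (c), the gradients $g_n=\sum_z(\nu_{w_n}(z)-\nu^\circ(z))\phi(z)$ are summable, so $(w_n)$ is bounded.

Under (b), take a feasible $\nu>0$. Since $\mathrm{KL}(\nu\|\nu_{w_n})=h(w_n)-J(\nu)$ is bounded, so is each $\log\nu_{w_n}(z)$. By (1), each $\langle w_n,\phi(z)\rangle$ is then bounded. As $w_n-w_0\in V$, the sequence $(w_n)$ is bounded. ∎

In particular, Theorem 1 applies whenever the expert uses every action with positive probability in every state.

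> ⁴ Maximum entropy duality without attainment is classical. See S. Della Pietra, V. Della Pietra and J. Lafferty, *Inducing features of random fields*, IEEE Trans. PAMI 19, 1997. That paper also deduces feasibility of limit points from the progress made in each step, as do M. Collins, R. E. Schapire and Y. Singer, *Logistic regression, AdaBoost and Bregman distances*, COLT 2000. The equivalence of (a) and (b) is the usual existence criterion for exponential families (footnote 2).

## 9. Conclusion

Once the constraints are centred at the expert's statistics, the main theorem needs only Lemma 1, identity (2), one variance and one contraction.

| In the source | Here |
|---|---|
| Ergodic theorem, three occupation-measure lemmas and a two-way equivalence proof | The law of $(x_t,a_t)$ is constant in $t$ |
| Min–max form, Sion's theorem and the variational formula | Identity (2) |
| Blockwise Lipschitz bounds, six Hessian blocks, a hyperplane argument and eigenvalue continuity | The scalar variance in Lemma 2 |
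| Span condition | $\mathbb E_{\nu_E}\phi=0$ |
| Rate stated without a derivation | One contraction step, proved in full |

The individual tools are classical. The contribution is their arrangement into a complete proof that needs neither ergodicity nor a rank condition.⁵

> ⁵ The closest general analysis known to me is D. Henrion, *Maximal entropy in the moment body*, arXiv:2507.02461, which treats matrix log-partition functions. It also verifies optimality from a Gibbs inequality without a minimax theorem. It proves geometric convergence for interior data and decay of the residual on the boundary. Its standing assumption is that the constraint matrices and the identity are linearly independent, which fails for the constraints here.

## 10. Illustration: The Malware Model

In the source's example, $\mathcal X=\mathcal A=\{0,1\}$ and $f(x,a)=(x,\,x\mu_E(1),\,a)$. The transitions are

$$p(1\mid0,0)=q=0.9,\qquad p(1\mid1,0)=1,\qquad p(1\mid x,1)=0 .$$

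The expert plays $a=x$, so $\mu_E(1)=q\mu_E(0)$.

Let $\nu$ be feasible. Feature matching gives $\mathbb E_\nu a=\mathbb E_\nu x$, so $\nu(0,1)=\nu(1,0)=:s$. Invariance gives

$$\mu_E(1)=q\,(\mu_E(0)-s)+s ,$$

so $(1-q)s=0$. Hence $\pi_E$ is the only feasible policy.

By Proposition 3, $h$ has no minimizer in this example, and $\nu_{w_n}$ does not converge geometrically. Theorem 2 still applies. For every $w_0$ and every $0<\delta\le1/L_0$, the computed policies converge to $\pi_E$. This agrees with the source's numerical policy, which puts probability about $0.97$ on the expert's action.
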